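# When Can a Machine Steer the Unobserved Belief of a Quantum Decision Maker? A Classification for Generic Hamiltonians

Claude

*Autonomous unpublished manuscript*

**Abstract.** In quantum models of human decision making, a machine sees the human's actions but not the belief behind them. The target psychological state then has the same action statistics as other states, a situation that the standard feedback stabilization theorems exclude. We determine when the state can nevertheless be steered almost surely to a given basis state. The system is finite dimensional, with an arbitrary diagonal (non-demolition) decision rule, one bounded scalar Hamiltonian control, and observed i.i.d. reaction times taking finitely many values. The classification holds for Lebesgue-almost every choice of the energies and the control Hamiltonian. Without dephasing, steering is possible with one exception: the decision rule splits the basis into blocks of equal size at least two, and does not separate the states in the target's block. The usual belief-action product model is such an exception. In that model, reaching mean infidelity $\varepsilon$ from the maximally mixed state takes $\Theta(\log(1/\varepsilon))$ changes of action. With uniform dephasing at any positive rate, steering is possible exactly when no other basis state has the target's action statistics.

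## I. Introduction

Snow, Jain and Krishnamurthy [1] model a human as a controlled Lindbladian system whose basis states are belief-action pairs. A machine watches the actions and tries to drive the psychological state to one such pair. Their argument adapts the Lyapunov method of Amini et al. [2], which assumes that different basis states produce different measurement statistics. In the decision model this assumption fails, because two states with the same action and different beliefs look identical. This leads to the question studied here: *Can a machine make the psychological state converge to a target that the observed decisions do not distinguish from other states?*

### A. Decision Making Context

Call a basis state a *twin* of the target if it differs from the target but generates the same action statistics. Passive observation never separates the target from its twins, so the machine must perturb the human. Convergence requires the perturbations to die out. The issue is whether vanishing perturbations can remove all the weight from the twins while dislodging the target only finitely often.

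*Examples.* In the *product model* of [1], [3], the Hilbert space is $\mathbb C^n\otimes\mathbb C^{\mathcal A}$, with $n\ge2$ beliefs and $|\mathcal A|\ge 2$ actions. Taking action $a$ applies the projection $I\otimes|a\rangle\langle a|$, so every target has $n-1$ twins. Twins also occur in physics, for instance when only the parity of a photon number is measured.

### B. Main Results and Organization

1. Sec. II specifies the model. The reaction time is drawn afresh at every interaction.
2. Sec. III states the main results, both for almost every Hamiltonian. Theorem 1 gives a necessary and sufficient condition for almost sure steering. Theorem 2 gives the order of the cost of approximate steering in the product model without dephasing.
3. Sec. IV constructs two controllers. The first drives the system with a likelihood amplitude ratio of the observed record, and satisfies a Lyapunov inequality over random time steps. The second purifies the state exactly in finite time.
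4. Sec. V proves the matching impossibility results, which apply to every policy.

### C. Literature Review

The closest result is [2, Theorem 3.1]. It stabilizes a basis state under non-demolition measurements when the control graph is strongly connected and all basis states have different statistics. Amini, Bompais and Pellegrini [4] obtain exponential stabilization of minimal invariant subspaces, again under an identifiability assumption. In the continuous-time non-demolition theory surveyed in [5], the target is a sector that the signal separates from the other sectors. Albertini and Ticozzi [6] need no distinguishability to prepare pure states approximately, but they allow an arbitrary unitary after every outcome. We know of no earlier criterion for almost sure convergence to a target with twins under one bounded scalar control.

Several of our tools are borrowed. The linear Lyapunov function, with weights obtained by inverting a Markov generator, comes from [2]. Gradient feedback with restarts is due to Mirrahimi and van Handel [7]. Diminishing excitation is classical in adaptive control [8], as is resonant selection of a transition in quantum control. Purification of one subsystem by measuring another appears in [9], and we use the purification theorem of [10] in the quantitative form of [11]. The obstruction in Theorem 5 resembles incomplete learning in bandit problems [12].

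### Notation

1. $\mathbb C^B$ is the span of $\{|j\rangle:j\in B\}$, and $P_B$ is the orthogonal projection onto it.
2. $\Delta\rho$ is the diagonal part of $\rho$, and $\mathrm i=\sqrt{-1}$.
3. $c$ and $C$ are positive constants that depend on the model and may change from line to line.

## II. Quantum Decision Model with Indistinguishable States

### A. Lindbladian Evolution and Decisions

The model has six components.

1. Basis states $|j\rangle$, $j\in J=\{0,\dots,d-1\}$, with $d\ge2$. The target is $|0\rangle\langle0|$.
2. A *decision rule*: nonzero diagonal matrices $N_a$, indexed by a finite action set $\mathcal A$, with $\sum_aN_a^\dagger N_a=I$. We write
$$p(a|j)=|(N_a)_{jj}|^2,\qquad B_a=\{j:p(a|j)>0\},\qquad S=\{j:p(\cdot|j)=p(\cdot|0)\}.$$
The twins are the elements of $S\setminus\{0\}$.
3. A Lindbladian with control $u\in[-1,1]$ and dephasing rate $\gamma\ge0$,
$$\mathcal L^u\rho=-\mathrm i[H_0+uH,\rho]+\gamma(\Delta\rho-\rho),\tag{1}$$
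where $H_0=\operatorname{diag}(\omega)$, $\omega\in\mathbb R^d$, and $H$ is Hermitian. The dissipator is that of [1] at zero control.
4. I.i.d. reaction times $T_1,T_2,\dots$, whose law $\pi_T$ is supported on finitely many positive integers.
5. The update
$$\rho_{k+1}\propto N_a\,e^{T_{k+1}\mathcal L^{u_k}}(\rho_k)\,N_a^\dagger ,\tag{2}$$
where, given $T_{k+1}$, action $a$ has probability equal to the trace of the right side.
6. A *policy*, which chooses $u_k$ from $\rho_0$, private randomness, and the past observations $y_1,\dots,y_k$, where $y_k=(a_k,T_k)$.

Let $\mathcal F_k$ be the information at time $k$, including $u_k$. Put $F_k=\langle0|\rho_k|0\rangle$. The state converges to the target exactly when $F_k\to1$.

**Definition 1.** The target is *steerable* if for every $\rho_0$ some policy gives $F_k\to1$ almost surely.

**Definition 2.** The decision rule is *balanced* if the distinct sets among the $B_a$ are pairwise disjoint and have a common size $n$. These sets are then called *blocks*. The target is *sealed* if the rule is balanced, $n\ge2$, and $S$ is a block.

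The target of the product model is sealed.

### B. Representation in Terms of Kraus Operators

Let $U_t(u)=e^{-\mathrm it(H_0+uH)}$. For $\gamma=0$, the observation $y=(a,t)$ has Kraus operator
$$M_y^u=\sqrt{\pi_T(t)}\,N_aU_t(u)=M_y^0\big(I+u\,b(t)+O(u^2)\big).\tag{3}$$
Here $b(t)=-\mathrm i\int_0^te^{\mathrm i\tau H_0}He^{-\mathrm i\tau H_0}d\tau$ is skew-Hermitian, and for $\omega_l\ne\omega_m$,
$$b_{lm}(t)=H_{lm}\,\frac{1-e^{\mathrm it(\omega_l-\omega_m)}}{\omega_l-\omega_m}.$$
Put $\beta=\mathbb E\,b(T_1)$, and let $c_j(y)$ be the diagonal entries of $M_y^0$. Each $c_j$ is a unit vector in $\ell^2(Y)$, where $Y$ is the finite set of observations.

For $\gamma\ge0$, let $\mathcal U_t$ be conjugation by $U_t(u)$. The Dyson series
$$e^{t\mathcal L^u}=e^{-\gamma t}\Big(\mathcal U_t+\gamma\int_0^t\mathcal U_{t-\tau}\,\Delta\,\mathcal U_\tau\,d\tau+\cdots\Big)\tag{4}$$
consists of completely positive terms.

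## III. Machine Control of the Unobserved State

### A. Assumptions on the Hamiltonians

Let $\Gamma$ be the rational span of $\pi$ and the arguments of the nonzero entries of the $N_a$. The following conditions hold for almost every $(\omega,H)$.

- **(A1)** $\sum_j\kappa_j\omega_j\notin\Gamma$ for every nonzero $\kappa\in\mathbb Z^d$ with $\sum_j\kappa_j=0$.
- **(A2)** $H_{lm}\ne0$ for all $l\ne m$.

*Discussion.* Let $D$ be a nonempty product of matrices $M_y^0$, with diagonal entries $D_j$. By (A1), for each $\kappa$ as above, the product $\prod_{\kappa_j\neq0}D_j^{\kappa_j}$ is not real whenever the entries involved are nonzero. In particular, the nonzero entries of $D$ are distinct, and their ratios $D_j/D_l$, $j\ne l$, have pairwise different arguments. Also, (A1) gives $\operatorname{Re}(1-e^{\mathrm it(\omega_l-\omega_m)})>0$ for $l\ne m$. Hence $b_{lm}(t)$ and $\beta_{lm}$ are nonzero whenever $H_{lm}$ is.

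### B. Main Result 1. Classification of Steerable Targets

**Theorem 1.** *Fix the decision rule and $\pi_T$. For Lebesgue-almost every $(\omega,H)$ the following hold.*

*(i) If $\gamma=0$, the target is steerable if and only if it is not sealed.*

*(ii) If $\gamma>0$, the target is steerable if and only if it has no twin.*

*When the target is not steerable, $\mathbb P(F_k\to1)=0$ for every positive definite $\rho_0$ and every policy.*

*Remark.* Take the product model with $\gamma=0$, constant reaction time and generic $(\omega,H)$. The operators (3) satisfy the three input constraints of [1, Sec. III-A], and their control graph is complete. So these conditions do not suffice for the convergence of the state asserted in [1, Theorem 2]. The *action* can still be fixed, by applying a control until it appears and then setting $u=0$.

*Proof.* We use Theorems 3–6 below. The negative statements are Theorems 5 and 6.

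Assume (A1) and (A2). If there is no twin, the graph of Theorem 3 has an edge $j\to0$ for each $j\neq0$, so that theorem applies for every $\gamma\ge0$.

Now let $\gamma=0$, and suppose that the target has a twin and is not sealed. If the rule is not balanced, apply Theorem 4. Otherwise the block containing $0$ contains some $j\notin S$, and $p(\cdot|j)$ has the same support as $p(\cdot|0)$. Every twin $i$ then has a path $i\to j\to0$, and every state outside $S$ has an edge to $0$. Theorem 3 applies. ∎

### C. Main Result 2. Cost of Approximate Steering

In the product model, each gain in the accuracy of the belief must be paid for with changes of action. Start from $\rho_0=I/d$. Let $s(\varepsilon)$ be the infimum of the expected number of changes of action up to time $k$, over all policies and all $k$ with $\mathbb E[1-F_k]\le\varepsilon$.

**Theorem 2.** *Consider the product model with $\gamma=0$. For almost every $(\omega,H)$ there are $c,C>0$ such that, for all small $\varepsilon$,*
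$$c\log(1/\varepsilon)\le s(\varepsilon)\le C\log(1/\varepsilon).$$

The proof is in Sec. V.

### D. Examples

*Example 1.* In the product model, replace the projections by
$$N_a=I\otimes\big((1-\theta)|a\rangle\langle a|+\theta I/|\mathcal A|\big)^{1/2},\qquad 0<\theta<1 .$$
The decision rule still ignores the belief, but the target is no longer sealed. For $\gamma=0$ and almost every $(\omega,H)$, it is steerable for every such $\theta$ and is not steerable at $\theta=0$.

*Example 2.* Take a truncated oscillator with $\gamma=0$, energies satisfying (A1), and nonzero couplings between neighboring levels. Suppose that all $p(a|j)$ are positive, depend only on the parity of $j$, and differ between the two parities. By Theorem 3, every level is steerable.

## IV. Construction of Stabilizing Controllers

This section proves two sufficient conditions.

- Theorem 3 removes the twins gradually, by vanishing perturbations.
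- Theorem 4 purifies the state in finite time when the rule is not balanced.

### A. Random-Step Lyapunov Controller

Define a directed graph on $J$. It has an edge $i\to j$ if $i\ne j$, $H_{ji}\ne0$, and one of the following holds:

- $i\notin S$;
- $i$ is a twin, $j\ne0$, and every action possible under $p(\cdot|j)$ is possible under $p(\cdot|0)$.

**Theorem 3.** *Assume (A1), and that every vertex has a path to $0$. Assume also that $\gamma=0$ or that there is no twin. Then a single policy, which does not use $\rho_0$, gives $F_k\to1$ almost surely from every initial state.*

*Proof.* The policy runs in rounds with parameters $L,\eta,L_1,L_2$. A round has three parts.

1. *Test.* Observe $L_1$ decisions with $u=0$. Accept if their empirical law lies in a fixed closed ball around $p(\cdot|0)$, of positive radius, that contains no $p(\cdot|j)$ with $j\notin S$.
2. *Pause.* Keep $u=0$ for a number of steps drawn uniformly from $\{1,\dots,L_2\}$.
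3. *Probe.* After rejection, apply $u=\sqrt\eta$ for one step. After acceptance, draw uniformly an edge that starts at a twin, and apply its probe (7) from Lemma 1, stated after this proof. If there is no twin, acceptance is followed by no probe.

We first compute the mean effect of the probe on a basis state $|m\rangle\langle m|$.

Let $m\notin S$ and $l\ne m$. The mean population of $l$ after one step is analytic in $u$, nonnegative, and zero at $u=0$. The rejection probe therefore makes it $\eta Q_{ml}+O(\eta^{3/2})$, where $Q_{ml}\ge\mathbb E[e^{-\gamma T_1}|b_{lm}(T_1)|^2]$ by (4).

For $m\in S$ and $l\ne m$, let $Q_{ml}$ be the limiting rate in Lemma 1, averaged over the random edge. Set it to zero if there is no twin.

Choose the diagonal of $Q$ to make its rows sum to zero. Then $Q$ is a Markov generator that is positive on every edge of the graph. Its row $0$ vanishes, because no edge starting at a twin involves $0$. Let $\sigma_j$ be the mean hitting time of $0$ from $j$. Then $\sigma_0=0$, while $0<\sigma_j<\infty$ and $(Q\sigma)_j=-1$ for $j\ne0$. Put
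$$V(\rho)=\sum_j\sigma_j\rho_{jj}.$$

Next consider the test and the pause. On average, a step with $u=0$ multiplies the entry $\rho_{jl}$, $j\ne l$, by $\sum_ye^{-\gamma t}c_j(y)\overline{c_l(y)}$. This number has modulus at most one. It differs from $1$, since $c_j\ne c_l$ by (A1). The Cesàro means of its powers therefore tend to zero.

Together with the law of large numbers, this shows that the unnormalized mean states entering the probe, on acceptance and on rejection, converge to
$$P_S(\Delta\rho)P_S\qquad\text{and}\qquad P_{J\setminus S}(\Delta\rho)P_{J\setminus S}\tag{5}$$
as $L_1,L_2\to\infty$. The convergence is uniform in the state $\rho$ at the start of the round.

Given $\delta>0$, choose first $L$ large, then $\eta$ small with $1/\eta$ an integer, and then $L_1,L_2$ large. By (5) and the definition of $Q$, we can arrange that $\sum|u_k|\le\delta$ over the round for every record, and that the final state $\rho'$ satisfies
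$$\mathbb E[V(\rho')\mid\rho]\le V(\rho)-\eta(1-\rho_{00})+\delta\eta .\tag{6}$$

For $\delta=\frac12,\frac14,\dots$ in turn, run the corresponding round $1/\eta$ times. Let round $\nu$ have parameters $\delta_\nu,\eta_\nu$ and start at time $\tau_\nu$. Then $\sum\eta_\nu=\infty$ and $\sum\delta_\nu\eta_\nu<\infty$. By (6) and supermartingale convergence, almost surely $V(\rho_{\tau_\nu})$ converges and $\sum_\nu\eta_\nu(1-F_{\tau_\nu})<\infty$. Since $V(\rho)$ is comparable to $1-\rho_{00}$, we get $F_{\tau_\nu}\to1$.

It remains to treat the times inside the rounds. We have $|\mathbb E[F_{k+1}-F_k\mid\mathcal F_k]|\le C|u_k|$. Put $\zeta_R=\sup_{\nu\ge R}(1-F_{\tau_\nu})$. Optional stopping at the end of the current round gives, on $\{k\ge\tau_R\}$,
$$1-F_k\le\mathbb E[\zeta_R\mid\mathcal F_k]+C\delta_R .$$
By Lévy's upward theorem, $\limsup_k(1-F_k)\le\zeta_R+C\delta_R$ almost surely. Let $R\to\infty$. ∎

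**Lemma 1.** *Assume $\gamma=0$ and (A1). Let $i\to j$ be an edge with $i$ a twin. Put $z(y)=c_j(y)/c_i(y)$ where $c_i(y)\neq0$, and $z(y)=0$ elsewhere. Counting time from the start of the probe, apply*
$$u_k=\frac{2\sqrt\eta}{L}\operatorname{Re}\big(z(y_1)\cdots z(y_k)\big),\qquad 0\le k<L .\tag{7}$$
*Start from $|m\rangle\langle m|$ with $m\in S$, and let $l\ne m$. For fixed $L$ and $\eta\to0$,*
$$\mathbb E\langle l|\rho_L|l\rangle=\eta\,\Lambda_{ml}(L)+O(\eta^{3/2}).$$
*As $L\to\infty$, $\Lambda_{ml}(L)$ tends to $|\beta_{ij}|^2$ if $\{m,l\}=\{i,j\}$, and to $0$ otherwise.*

*Proof.* The mean population is the squared norm, in $\ell^2(Y)^{\otimes L}$, of the amplitude $\langle l|M_{y_L}^{u_{L-1}}\cdots M_{y_1}^{u_0}|m\rangle$. Put $g=c_l$ and $h(a,t)=b_{lm}(t)g(a,t)$, so that $\langle g,h\rangle=\beta_{lm}$. By (3), the amplitude equals
$$\sqrt\eta\,\big(X(zc_m)+X(\bar zc_m)\big)+O(\eta),\qquad X(f)=\frac1L\sum_{k=0}^{L-1}f^{\otimes k}\otimes h\otimes g^{\otimes(L-1-k)} .$$
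Both $zc_m$ and $\bar zc_m$ are unit vectors. Indeed, $|c_m|=|c_i|$ pointwise, and $c_j$ vanishes wherever $c_i$ does.

For a unit vector $f$, the terms with indices $k<k'$ have inner product
$$\langle h,f\rangle\,\langle g,f\rangle^{k'-k-1}\,\langle g,h\rangle .$$
If $f=g$, this gives $\|X(f)\|^2\to|\beta_{lm}|^2$. If $f\ne g$, then $\langle g,f\rangle\ne1$, the geometric sums are bounded, and $\|X(f)\|^2=O(1/L)$.

Suppose that $zc_m=c_l$. Then $c_jc_m/(c_ic_l)=1$ at some $y$, and (A1) forces $(m,l)=(i,j)$. Likewise, $\bar zc_m=c_l$ makes $c_ic_m/(c_jc_l)$ positive at some $y$, which forces $(m,l)=(j,i)$. In these two cases the respective equalities do hold; in the second we use $j=m\in S$. ∎

### B. Controller Based on Exact Purification

Throughout this subsection, $\gamma=0$ and (A1), (A2) hold. Fix $t$ with $\pi_T(t)>0$. Let $\Sigma$ be the set of finite products, called *words*, of the matrices $N_aU_t(u)$ with $|u|\le1$. If the machine applies the controls of a word $G$ of length $L$ in state $\rho$, the observations of $G$ occur with probability $\pi_T(t)^L\operatorname{Tr}(G\rho G^\dagger)$.

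**Theorem 4.** *Assume $\gamma=0$, (A1) and (A2). If the decision rule is not balanced, the target is steerable.*

*Proof.* We use the three lemmas below. By Lemma 4 there is a word $G_*$ of rank one. By Lemma 2 there are finitely many words $G_q$ with $\sum_q(G_*G_q)^\dagger G_*G_q>0$.

Repeatedly choose $q$ uniformly and apply the controls of $G_*G_q$. Each time, the word occurs with probability bounded below. When it occurs, the state is pure, and Lemma 3 applies. ∎

**Lemma 2.** *No nonzero proper subspace is invariant under $\Sigma$. For each nonzero matrix $X$ there are finitely many words $G_q$ with $\sum_q(XG_q)^\dagger XG_q>0$.*

*Proof.* The nonzero eigenvalues of $N_aU_t(0)$ are simple. So an invariant subspace that contains a vector with nonzero $j$th coordinate contains $|j\rangle$. For $l\in B_a\setminus\{j\}$ and small $u\ne0$, we have $\langle l|N_aU_t(u)|j\rangle\ne0$. Hence the subspace contains every basis vector. For the second claim, $\bigcap_{G\in\Sigma}\ker XG$ is invariant and proper, so it is zero. ∎

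**Lemma 3.** *From every pure state, some policy gives $F_k\to1$ almost surely.*

*Proof.* By (3),
$$\mathbb E[F_{k+1}\mid\mathcal F_k]=F_k+u_kg(\rho_k)+O(u_k^2),\qquad g(\rho)=\sum_{j\ne0}\big(\beta_{0j}\rho_{j0}+\overline{\beta_{0j}}\rho_{0j}\big).$$
Consider first the feedback $u_k=\alpha g(\rho_k)$, with $\alpha>0$ small. Then $F_k$ is a bounded submartingale with drift at least $\alpha g(\rho_k)^2/2$. Thus $\mathbb E|g(\rho_k)|\to0$ and $\mathbb E|u_k|\to0$.

Let $\mathcal Z$ be the space of complex linear functionals $\ell$ with $\mathbb E|\ell(\rho_k)|\to0$. It contains $g$. Since
$$\mathbb E|\ell(\rho_{k+1})|=\sum_y\mathbb E\big|\ell(M_y^{u_k}\rho_kM_y^{u_k\dagger})\big|,$$
it is invariant under each map $\ell\mapsto\ell(M_y^0\,\cdot\,M_y^{0\dagger})$.

The functionals $\rho_{j0}$ and $\rho_{0j}$, $j\neq0$, are eigenvectors of this map, and their nonzero eigenvalues are distinct by (A1). So $\rho_{j0}\in\mathcal Z$ if $c_j(y)\overline{c_0(y)}\ne0$ for some $y$. If there is no such $y$, then $\rho_{j0}$ vanishes after every step. The state stays pure, so $F_k(1-F_k)=\sum_{j\ne0}|(\rho_k)_{j0}|^2\to0$ in mean. Therefore $\lim F_k\in\{0,1\}$ almost surely.

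The policy is a sequence of *attempts*. By Lemma 2 there are $f>0$ and a finite set of words such that, for each unit vector $v$, one of them satisfies $|\langle0|Gv\rangle|^2\ge f$. An attempt applies the controls of this word, and fails if the word does not occur. If it occurs, then $F\ge f$. The attempt then uses the feedback above, and fails if $F$ ever drops below $f/2$.

By optional stopping, the drop is avoided with probability at least $f/2$, and then $F_k\to1$. Each attempt thus succeeds with conditional probability bounded below. ∎

**Lemma 4.** *If the decision rule is not balanced, $\Sigma$ contains a matrix of rank one.*

*Proof.* See Appendix A. ∎

## V. Obstructions to Steering

**Theorem 5.** *Let $\gamma=0$ and let the target be sealed. For almost every $(\omega,H)$, every positive definite $\rho_0$ and every policy, $\mathbb P(F_k\to1)=0$.*

*Proof.* If there is one block, each $N_a$ is a multiple of a unitary, and the spectrum of $\rho_k$ is constant. So assume that there are at least two blocks.

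By Lemma 5 below, for $k\ge1$ the state is supported on one block $B$ and is positive definite there. Let $\chi_k$ be the logarithm of its condition number on that block. For a block $B'\ne B$, the matrix $u^{-1}P_{B'}U_t(u)P_B$ extends to a continuous family of invertible $n\times n$ matrices on $[-1,1]$. Hence
$$\mathbb P(\text{the block changes at step }k+1\mid\mathcal F_k)\ge c\,u_k^2 .\tag{8}$$

The matrix $P_SU_t(u)P_S$ is invertible on $\mathbb C^S$, with singular values $1-O(u^2)$. If $B_a=S$, then $N_a$ is a multiple of a unitary on $\mathbb C^S$. So a step that stays in $S$ satisfies
$$\chi_{k+1}\le\chi_k+Cu_k^2 .\tag{9}$$

On the event $F_k\to1$, the block is eventually $S$. By (8) and the conditional Borel–Cantelli lemma, $\sum u_k^2<\infty$ almost surely on this event. Then (9) shows that $\chi_k$ is bounded. But $n\ge2$ gives
$$1-F_k\ge e^{-\chi_k}/n ,\tag{10}$$
which contradicts $F_k\to1$. ∎

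**Lemma 5.** *Let the rule be balanced with $n\ge2$. For almost every $(\omega,H)$, the following hold for all blocks $B,B'$ and all $t$ in the support of $\pi_T$. The $n\times n$ matrix $P_{B'}U_t(u)P_B$ is invertible for $0<|u|\le1$. If $B'\ne B$, so is $P_{B'}b(t)P_B$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem 2.* For the lower bound, note that in the product model $\chi_1=0$ and (9) holds in every block. A change of action increases $\chi_k$ by at most $C$, by the continuity used for (8). Let $s_k$ count the changes of action up to time $k$. Then (8) gives $\mathbb E\chi_k\le C\,\mathbb Es_k$. By (10) and Jensen's inequality,
$$\mathbb E[1-F_k]\ge e^{-C\,\mathbb Es_k}/n .$$

For the upper bound we use [11, Theorem 3.1]. It concerns a fixed finite family of Kraus operators for which no subspace of dimension at least two has all products acting on it as scalar multiples of isometries. It states that the resulting trajectory satisfies $\mathbb E\sqrt{1-\operatorname{Tr}\rho_L^2}\le Ce^{-cL}$.

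We check the hypothesis for a small constant control $u\neq0$. On a block $B$, the matrix $P_BU_t(u)P_B$ has unit eigenvectors $|j\rangle+O(u)$. By unitarity of $U_t(u)$, its eigenvalues have squared moduli
$$1-u^2\sum_{l\notin B}|b_{lj}(t)|^2+O(u^3).$$
For almost every $(\omega,H)$, these are distinct when $u$ is small. Every plane in $\mathbb C^B$ then contains two vectors with different growth rates under the powers of this matrix. A plane violating the hypothesis would be mapped by some Kraus operator to a plane in a block that also violates it. So the hypothesis holds.

Apply this control for $L$ steps, and let $v$ be a top unit eigenvector of $\rho_L$. Its eigenvalue is at least $\operatorname{Tr}\rho_L^2$, so its mean is at least $1-Ce^{-cL}$. Now run the policy of Lemma 3 designed for $v$. Set $u=0$ permanently after $L$ further changes of action, or after a record that is impossible from $v$. At most $2L$ changes occur in total.

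Starting from $v$, each attempt contains boundedly many changes, because a change during the feedback makes $F=0$ and ends the attempt. The number of attempts has a geometric tail. So the cutoff is reached with probability at most $Ce^{-cL}$.

For a fixed policy, $\mathbb E[1-F_k]$ is affine in the initial state. Hence $\limsup_k\mathbb E[1-F_k]\le Ce^{-cL}$ for the true state. Take $L$ of order $\log(1/\varepsilon)$. ∎

**Theorem 6.** *Let $\gamma>0$, and let $i$ be a twin with $H_{i0}\ne0$. For every positive definite $\rho_0$ and every policy, $\mathbb P(F_k\to1)=0$.*

*Proof.* See Appendix C. ∎

## VI. Conclusion and Extensions

For generic Hamiltonians in the model (1)–(2), steerability depends only on the table $p(a|j)$ and on whether there is dephasing. Without dephasing, distinguishability can be dropped for every target that is not sealed. With dephasing, the target must be distinguishable from every other basis state.

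Some questions remain. Theorem 3 gives no convergence rate, and its controller needs the energies and the decision rule exactly. We have not classified nongeneric Hamiltonians. Nor have we treated dissipators whose transition rates depend on the control, such as the one in the appendix of [1].

## Appendix: Additional Proofs

### A. Proof of Lemma 4

A *cone* here is a set closed under multiplication by complex scalars.

**Lemma 6.** *Let $A(u)=D(I+ub+O(u^2))$ for $u$ near $0$. Suppose that $b$ is skew-Hermitian with nonzero off-diagonal entries. Suppose that $D\neq0$ is diagonal, and that the ratios $D_j/D_l$, $j\ne l$, of its nonzero entries are pairwise distinct. Let $|D_i|$ be maximal. If a closed cone $\mathcal K$ is invariant under all $A(u)$ and spans the space, then $|i\rangle\in\mathcal K$.*

*Proof.* Normalize $|D_i|=1$, and let $R=\{j:|D_j|=1\}$. A subsequence of the powers of $D$ tends to $P_R$, so $P_R\mathcal K\subset\mathcal K$. Choose a unit vector $v\in\mathcal K\cap\mathbb C^R$ maximizing $|v_i|$. Since $\mathcal K$ spans, $v_i\ne0$.

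For each $k\ge0$, the function
$$u\mapsto|(A(u)D^kv)_i|^2\big/\|P_RA(u)D^kv\|^2$$
is maximal at $0$. Its denominator has derivative zero there, because $b$ is skew-Hermitian. Therefore
$$\operatorname{Re}\sum_{j\in R\setminus\{i\}}\bar v_i\,b_{ij}\,v_j\,(D_j/D_i)^k=0\qquad\text{for all }k\ge0 .$$
The numbers $D_j/D_i$ and their conjugates are all distinct. By the Vandermonde determinant, $v_j=0$ for $j\ne i$. ∎

Let $r$ be the least nonzero rank in $\Sigma$, and suppose that $r\ge2$. The word $N_aU_t(0)N_{a'}U_t(0)$ has rank $|B_a\cap B_{a'}|$. If all the $B_a$ had size $r$, the rule would therefore be balanced. So fix $a$ such that $B=B_a$ has more than $r$ elements.

Let $A(u)=D(I+ub+O(u^2))$ be the restriction of $N_aU_t(u)$ to $\mathbb C^B$, for $u$ in an interval around $0$ on which it is invertible. As in Lemma 2, these matrices have no common nonzero proper invariant subspace.

Define two families of subspaces of $\mathbb C^B$:

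- $\mathcal W$ consists of the ranges of rank-$r$ words that lie in $\mathbb C^B$.
- $\mathcal N$ consists of the spaces $\ker G\cap\mathbb C^B$, for rank-$r$ words $G$ that do not vanish on $\mathbb C^B$.

Both are nonempty by Lemma 2. The first is invariant under $A(u)$ and the second under $A(u)^{-1}$. By minimality of $r$, the members of $\mathcal N$ have dimension $|B|-r>0$, and
$$W\cap K\ne\{0\}\ \Longrightarrow\ W\subset K\qquad(W\in\mathcal W,\ K\in\mathcal N).\tag{11}$$
We will contradict (11).

*Step 1: both families approach a common basis vector.* Let $\mathcal K$ be the closure of $\bigcup\mathcal N$. Its span is invariant, so it is $\mathbb C^B$. Apply Lemma 6 to the cone $D^{-1}\mathcal K$ and the matrices
$$D^{-1}A(u)^{-1}D=D^{-1}(I-ub+O(u^2)).$$
This gives $|i\rangle\in\mathcal K$ for some $i\in B$.

By the law of large numbers, some finite action sequence has positive probability under $p(\cdot|i)$, at least as large as under any $p(\cdot|j)$. Take the corresponding word, with control $u$ in its first step and $0$ afterwards. Apply Lemma 6 to this family and to the closure of the union of the ranges of all rank-$r$ words. That cone is $\Sigma$-invariant, and it spans $\mathbb C^d$ by Lemma 2. So it contains $|i\rangle$. Applying $N_aU_t(0)$ shows that $|i\rangle$ lies in the closure of $\bigcup\mathcal W$.

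We thus have $w_\nu\in W_\nu\in\mathcal W$ and $v_\nu\in K_\nu\in\mathcal N$ with $w_\nu,v_\nu\to|i\rangle$. Passing to a subsequence, $W_\nu\to W_\infty$ and $K_\nu\to K_\infty$.

*Step 2: first-order control.* For $L\ge d^2$ and small $\mathbf u\in\mathbb R^L$, put
$$G(\mathbf u)=A(u_{L-1})\cdots A(u_0)=D^L\big(I+X+O(|\mathbf u|^2)\big),\qquad X_{lm}=b_{lm}\sum_ku_k(D_m/D_l)^k .$$
Let $E$ be a set of off-diagonal positions that contains no position together with its transpose. By (A1), the numbers $D_m/D_l$, $(l,m)\in E$, and their conjugates are all distinct. By the Vandermonde determinant, $\mathbf u\mapsto(X_{lm})_{(l,m)\in E}$ maps $\mathbb R^L$ onto $\mathbb C^E$.

Take $E_0=\{(l,i):l\in B\setminus\{i\}\}$. It follows that the map sending $\mathbf u$ to the line through $G(\mathbf u)|i\rangle$ is a submersion near $0$. Its fiber $\mathcal M$ through $0$ has tangent space $\{X=0\text{ on }E_0\}$.

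*Step 3: moving $W_\infty$ out of $K_\infty$.* Since $r\ge2$, there is a nonzero $w\in W_\infty$ with $w_i=0$. Let $\ell$ be a nonzero functional on $\mathbb C^B$ that vanishes on $K_\infty$; then $\ell_i=0$. We claim that, for a suitable $L$, there are points $\mathbf u^*\in\mathcal M$ arbitrarily near $0$ with $\ell(G(\mathbf u^*)w)\ne0$.

If the supports of $\ell$ and $w$ meet, then $\ell(D^Lw)\ne0$ for some $L\ge d^2$, and we take $\mathbf u^*=0$. Otherwise apply Step 2 to $E=E_0\cup(\operatorname{supp}\ell\times\operatorname{supp}w)$. Prescribe $X=1$ at one position of $\operatorname{supp}\ell\times\operatorname{supp}w$, and $X=0$ on the rest of $E$. This gives a tangent vector to $\mathcal M$ along which $\ell(G(\mathbf u)w)$ has nonzero derivative. The claim follows.

*Step 4: contradiction.* By the implicit function theorem at $\mathbf u^*$, there are $\mathbf u_\nu\to\mathbf u^*$ such that $G(\mathbf u_\nu)w_\nu$ is parallel to $v_\nu$. By (11), $G(\mathbf u_\nu)W_\nu\subset K_\nu$. In the limit, $G(\mathbf u^*)W_\infty\subset K_\infty$, which contradicts Step 3. Hence $r=1$. ∎

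### B. Proof of Lemma 5

Fix $\omega$ satisfying (A1). For $B'\ne B$, the determinant of $P_{B'}b(t)P_B$ is a nonzero polynomial in the entries of $H$. This gives the second assertion.

For Hermitian $K$, let $f(K)$ be the minor of $e^{-\mathrm itK}$ with rows $B'$ and columns $B$. We show that its zeros lie in countably many submanifolds of codimension at least two.

The unitaries $U$ at which this minor vanishes form the preimage of a proper complex subvariety of the Grassmannian, under the submersion $U\mapsto U\mathbb C^B$. They have codimension at least two. This handles the zeros at which $K\mapsto e^{-\mathrm itK}$ is a local diffeomorphism. The matrices $K$ with a repeated eigenvalue have codimension three.

The remaining $K$ have eigenvalues $\lambda_1<\dots<\lambda_d$ with $t(\lambda_j-\lambda_l)=2\pi q$ for some $j>l$ and some positive integer $q$. Each such equation defines a connected analytic hypersurface. Suppose that $f$ vanished on all of it. By analytic continuation in the eigenvalues, the minor would vanish at every unitary with a repeated eigenvalue.

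Now consider an involutive permutation matrix exchanging $B$ and $B'$, or the identity if $B=B'$. It has a repeated eigenvalue because $n\ge2$, and its minor is $\pm1$. So the zeros of $f$ form a proper analytic subset of each hypersurface, as required.

The first assertion fails only if $H=(K-H_0)/u$ with $f(K)=0$ and $u\ne0$. Such $H$ lie in smooth images of countably many manifolds of dimension at most $d^2-1$, which is a null set. Fubini's theorem completes the proof. ∎

### C. Proof of Theorem 6

We construct a submartingale that is bounded above and would tend to $-\infty$ if the state converged to the target.

*Step 1: positivity.* If $u\ne0$ and $\rho_{00}>0$, then (4) gives, for every $t>0$,
$$(e^{t\mathcal L^u}\rho)_{ii}\ge\gamma e^{-\gamma t}\int_0^t|U_{t-\tau}(u)_{i0}|^2\,(\mathcal U_\tau\rho)_{00}\,d\tau>0,\tag{12}$$
since both factors are analytic in $\tau$ and not identically zero. A decision multiplies $\rho_{ii}$ and $\rho_{00}$ by the same factor. This has two consequences.

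First, $(\rho_k)_{00}>0$ implies $(\rho_k)_{ii}>0$ at every time. This follows by induction: the flow with $u=0$ preserves the diagonal, and for $u\ne0$ we apply (12) on a short final part of the interval.

Second, $F_k\to1$ implies $u_k\to0$. Otherwise (12) at $\rho=|0\rangle\langle0|$ would bound $(\rho_{k+1})_{ii}/(\rho_{k+1})_{00}$ below along a subsequence.

*Step 2: the function.* Put $\xi=\rho/\rho_{00}$ and
$$r=\xi_{ii},\qquad z=\xi_{i0},\qquad s^2=\sum_{j\ne0,i}|\xi_{ij}|^2,\qquad q^2=\sum_{j\ne0}|\xi_{j0}|^2 .$$
For a constant $K\ge4$ to be chosen, define
$$W=r-(1-1/K)|z|^2-Ks^2,\qquad\Psi=\log W-q^2 .$$

Call step $k$ *small* if $1-F_k\le\delta$ and $|u_k|\le\delta$. Below, $o(1)$ tends to zero uniformly as $\delta\to0$ with $K$ fixed.

We have $\operatorname{Tr}\xi-1=O(\delta)$ throughout a small step, and also after any action with $p(a|0)>0$. Positivity of $\xi$ gives $|z|^2\le r$ and $s^2=o(1)r$, and shows that all entries other than $\xi_{00}$ are $o(1)$. Thus $r/(2K)\le W\le r$ for small $\delta$.

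*Step 3: the flow.* Put $h=H_{i0}$ and $\lambda=\gamma+\mathrm i(\omega_i-\omega_0)$. Equation (1) gives $\dot\rho_{00}/\rho_{00}=O(|u|q)$, and hence
$$\begin{aligned}
\dot z&=-\lambda z-\mathrm iuh+o(1)|u|,&\qquad \dot r&=2u\operatorname{Re}(-\mathrm ih\bar z)+O(|u|s+|u|qr),\\
\tfrac{d}{d\tau}s^2&=-2\gamma s^2+o(1)|u|s,&\tfrac{d}{d\tau}q^2&=-2\gamma q^2+O(|u|q).
\end{aligned}\tag{13}$$
In $\dot W$, the term $2u\operatorname{Re}(-\mathrm ih\bar z)$ survives only with coefficient $1/K$. Young's inequality gives
$$\dot W\ge\gamma|z|^2+\gamma Ks^2-\big(C/K+o(1)\big)u^2-C|u|qr ,$$
with $C$ independent of $K$.

Integrals below run over the reaction interval, which has bounded length at least one. By (13), $z(\tau)=\alpha e^{-\lambda\tau}-\mathrm iuh/\lambda+o(1)|u|$ for some $\alpha\in\mathbb C$. The functions $1$ and $e^{-\lambda\tau}$ are linearly independent, so $\int|z|^2\ge cu^2$ with $c$ independent of $K$. Fix $K$ large enough for this to absorb the term $Cu^2/K$. From now on, constants may depend on $K$.

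Let a superscript $-$ denote values just before the decision, and a subscript $0$ values at the start of the step. Then
$$W^--W_0\ge cu^2+\gamma\int s^2-C|u|\int qr .$$
Since $|\dot r|\le C|u|\sqrt r$, we have $r\le C(W^-+u^2)$ on the interval. Using $\log x\ge1-1/x$, we obtain
$$\log W^--\log W_0\ge\frac{cu^2+\gamma\int s^2}{W^-}-C|u|\int q .$$
From (13) we also get
$$q_0^2-(q^-)^2\ge\gamma\int q^2-Cu^2,\qquad (s^-)^2\le C\Big(u^2+\int s^2\Big),\qquad (q^-)^2\le C\Big(u^2+\int q^2\Big).$$
Since $W^-=o(1)$, these inequalities combine to give
$$\Psi^--\Psi_0\ge c\,\big[(s^-)^2/W^-+(q^-)^2\big].\tag{14}$$

*Step 4: the decision.* An action with $p(a|0)>0$ has probability $(1+o(1))p(a|0)$. It leaves $r$ and $|z|$ unchanged, and multiplies $|\xi_{ij}|^2$ and $|\xi_{j0}|^2$ by $p(a|j)/p(a|0)$. The other actions have total probability $o(1)$ and make $F=0$. If one of them occurs, we stop the process and keep the values from just before the decision.

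Let a superscript $+$ denote values after the decision. Conditionally on the state before it,
$$\mathbb E(s^+)^2\le(1+o(1))(s^-)^2,\qquad\mathbb E(q^+)^2\le(1+o(1))(q^-)^2 .$$
Moreover, $|W^+-W^-|\le C(s^-)^2=o(1)W^-$. Since $\log(1+x)\ge x-x^2$ for $|x|\le\frac12$,
$$\mathbb E\Psi^+-\Psi^-\ge-o(1)\big[(s^-)^2/W^-+(q^-)^2\big].\tag{15}$$

*Step 5: conclusion.* Fix $\delta$ so small that (14) dominates (15). Start at any deterministic time with a small step. Stop at the first step that is not small, or at the first action with $p(a|0)=0$. The stopped process $\Psi$ is a submartingale bounded above, so it has a finite limit almost surely.

On the event $F_k\to1$, Step 1 shows that for some starting time the process is never stopped. Yet on that event $\Psi\le\log r\to-\infty$. The event therefore has probability zero. ∎
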